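# The Cost of Initialization in Softmax Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bing, Bunea, Niles-Weed and Wegkamp (2024) proved that EM, started near the truth, estimates a $K$-component softmax mixture on $\mathbb R^L$ at a near-parametric rate once the squared separation of the atoms is logarithmic in $K$. To find such a start they estimate the span of the atoms and search it, which takes $K^{O(K^2)}$ runs of EM when the basin has inverse-polynomial radius. We show that, over the designs covered by their convergence theorem, no method does essentially better.

Under the randomized Exponential Time Hypothesis, estimating the atoms to within a quarter of their separation takes time $K^{\Theta(KL)}$ for $K^{1/2+\Omega(1)}\le L\le K$, even when polynomially many observations determine the parameter. For $L$ a small multiple of $K$, $K^{\Omega(K^2)}$ restarts are needed even if the span and the weights are supplied. A second construction shows that estimating the atoms, or only their span, remains NP-hard for sub-Gaussian random designs whose Fisher information is arbitrarily close to the identity.

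Finally, we determine, up to a constant, the separation that guarantees global identifiability for every number of support points. For components with bounded $q$-th moments, $q\ge3$, it is of order $K^{1/q}$.

*Keywords:* Softmax mixtures, mixed multinomial logit models, EM algorithm, initialization, computational lower bounds, identifiability.

## 1 Introduction

### 1.1 The estimation problem

Let $\mathbf X=(x_1,\dots,x_p)$ be a known list of vectors in $\mathbb R^L$, called the design. Repetitions are allowed. A parameter $\omega=(\alpha,\theta_1,\dots,\theta_K)$ consists of a probability vector $\alpha$ and $K$ atoms in $\mathbb R^L$. It defines the softmax mixture
$$
\pi(\omega)=\sum_{k=1}^K\alpha_kA(\theta_k),\qquad A(\theta)_j=\frac{\exp(x_j^\top\theta)}{\sum_{i=1}^p\exp(x_i^\top\theta)} .
$$
The task is to estimate $\omega^*$ from independent indices drawn from $\pi^*=\pi(\omega^*)$.

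Bing, Bunea, Niles-Weed and Wegkamp (2024), henceforth BBNW, give a local solution for general designs (their Theorems 1 and 7). EM contracts within some distance $\delta$ of $\omega^*$ if the Fisher information of one component is controlled on the segments between atoms and the atoms are logarithmically separated. For random designs with a known smooth density they also give a global procedure (their Theorem 5). It estimates the span of the atoms, draws roughly $m=(2/\delta^2)^{K/2}$ directions in it, and runs EM from all $\binom mK$ subsets. When $\delta=K^{-\Theta(1)}$, this is $K^{\Theta(K^2)}$ runs.

Gaussian mixtures suggest that this search should be avoidable. There, EM converges locally at separation $\sqrt{\log K}$ (Kwon and Caramanis, 2020), and a warm start can be found in polynomial time at almost the same separation (Liu and Li, 2022). We show that softmax mixtures behave differently.

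### 1.2 Main contributions and organization

#### 1.2.1 The complexity of finding a warm start (Section 2).

Theorem 1 gives a lower bound of $K^{\Omega(KL)}$ on the running time of every estimator, and Proposition 1 matches it by a grid search. The hard instances are well specified, satisfy the conditions of BBNW's convergence theorem, and are stably identifiable. Corollary 1 shows that the order $K^2\log K$ of the logarithm of the number of restarts cannot be lowered.

The closest earlier results are of three kinds.

- Jin et al. (2016) show that EM started at random draws from the mixture can need $e^{\Omega(K)}$ restarts on separated Gaussian mixtures. This bound, like that of Zhang et al. (2026) for gradient EM, concerns one algorithm.
- Mixed linear regression with arbitrary covariates (Yi et al., 2014) and Gaussian mixture likelihood maximization on arbitrary data (Tosh and Dasgupta, 2018) are NP-hard. These results do not impose the conditions of a local convergence theorem.
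- Diakonikolas et al. (2017) prove statistical-query lower bounds for separated Gaussian mixtures with unknown covariances.

Recent work on related models treats a dominant atom (Bing et al., 2026) or assumes an exact optimizer (Sood and Shah, 2026). We know of no earlier lower bound for separated mixtures whose exponent is the full parameter count $KL$.

#### 1.2.2 Nearly isotropic random designs (Section 3).

The instances of Theorem 1 have a condition number polynomial in $K$. BBNW allow this, since it enters their separation condition only through its logarithm. Theorem 2 shows that hardness persists with a condition number arbitrarily close to one, orthogonal atoms and sub-Gaussian features. In that setting even the span of the atoms is hard to estimate.

#### 1.2.3 Global identifiability (Section 4).

BBNW obtain local identifiability at logarithmic separation, and ask in their Remark 6 for conditions that give global identifiability for all $p$. Theorem 3 gives a separation condition of this kind and shows that it is sharp. The scale $K^{1/q}$ is familiar from approximate clustering under moment bounds (Hopkins and Li, 2018; Kothari et al., 2018). Here it decides exact uniqueness within a known exponential family.

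All proofs are in the appendix.

### 1.3 Assumptions

Let $H_\theta$ be the covariance matrix of $x_j$ when $j\sim A(\theta)$. Let $\Theta$ be the union of the segments joining the true atoms, and $\Delta$ the least distance between two of them. Write $d(\omega,\omega')=\min_\varrho\max_k\|\theta_k-\theta'_{\varrho(k)}\|$, where $\varrho$ ranges over permutations and the norm is Euclidean. Fix integers $\Lambda,C\ge1$.

**Assumption 1 (Balanced weights).** $1/(2K)\le\alpha_k^*\le2/K$ for all $k$.

**Assumption 2 (Fisher information).** For some $\kappa\ge1$, $\frac14I\preceq H_\theta\preceq\kappa I$ for all $\theta\in\Theta$.

**Assumption 3 (Separation).** $\Delta^2\ge\Lambda\log(K\kappa)$.

The constant $1/4$ only fixes the scale. For large $\Lambda$, these assumptions imply the conditions on the model in Theorem 7 of BBNW. They state the separation condition with $\Delta$ and use $\Delta^2$ in the proof. The two forms agree after rescaling the design so that $\Delta=1$.

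The next two assumptions exclude instances that are difficult for statistical reasons.

**Assumption 4 (Polynomial size).** The numbers $p$, $\kappa$, $\|x_j\|$ and $\|\theta_k^*\|$ are at most $K^C$.

**Assumption 5 (Stable identifiability).** Every $K$-component parameter $\omega$ with $\|\pi(\omega)-\pi^*\|_1\le K^{-C}$ satisfies $d(\omega,\omega^*)\le1/K$.

We write $\mathcal C(K,L)$ for the class of instances $(\mathbf X,\omega^*)$ satisfying Assumptions 1–5. On this class the basin of BBNW has radius at least $K^{-O(1)}$, and their sample size requirement is $K^{O(1)}$.

An algorithm pays one step per observation and $s$ steps to read an entry of $\mathbf X$ to precision $2^{-s}$. Our exponential lower bounds use the following standard hypothesis.

**Assumption 6 (Randomized Exponential Time Hypothesis).** For some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$.

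## 2 The complexity of estimation in softmax mixtures

### 2.1 Matching bounds

We consider two tasks, each to be performed with probability at least $2/3$.

- **Estimation:** return $\widehat\omega$ with $d(\widehat\omega,\omega^*)\le\Delta/4$.
- **Search:** return a list containing some $\omega$ with $\|\pi(\omega)-\pi^*\|_1\le K^{-C}$.

Search is the kind of guarantee a multistart method provides, namely that at least one run succeeds.

**Proposition 1.** On $\mathcal C(K,L)$, both tasks can be performed in time $K^{O(KL)}$ from $K^{O(1)}$ observations.

**Theorem 1.** Under Assumption 6 there is a constant $c>0$ with the following property. Fix $\Lambda$, and let $C$ be large enough in terms of $\Lambda$. Fix rationals $\tau\in(0,1]$ and $\lambda\in(1/2,1]$, and put $L=\lceil\tau K^\lambda\rceil$. Then no algorithm performs either task on $\mathcal C(K,L)$ in time
$$K^{cKL}$$
for all large $K$. For search, this remains true if the algorithm also receives $cKL\log_2K$ bits of advice that depend arbitrarily on the instance.

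The bound does not improve with the separation constant $\Lambda$, and the sample size is limited only by the running time. The advice covers the quantities that BBNW compute or assume known before their search.

**Corollary 1.** Grant Assumption 6, take $C$ as in Theorem 1, and fix $C'$. Let $L=\lceil\tau K\rceil$ with $\tau>0$ small enough. Consider a procedure that is given the weights, the matrix $\Gamma=\sum_k\alpha_k^*\theta_k^*\theta_k^{*\top}$ and the projector onto the span of the atoms, each to entrywise precision $K^{-C'}$. Suppose it makes $R$ restarts, each generated and run in polynomial time. Suppose also that on every instance of $\mathcal C(K,L)$, with probability $2/3$, some output has all atoms and weights within $K^{-3C}$ of the truth. Then $R\ge K^{c\tau K^2/2}$ for infinitely many $K$.

From a start inside its basin, EM attains this accuracy with polynomially many observations and iterations. The cost therefore lies entirely in finding the start.

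### 2.2 The construction

We split $\mathbb R^L$ into blocks and place almost every support point inside a single block. Such a point sees only the unordered set of the atoms' projections onto its block. The projections can thus be matched across blocks in any way without changing the mixture at these points. With blocks of dimension five, this gives $(K!)^{\Omega(L)}$ candidates. A few further points then impose constraints that select one candidate, and these constraints encode a formula with $\Omega(KL\log K)$ clauses.

The main difficulty is Assumption 2. The design is built without knowing the solution, yet it must carry information in every direction along every segment between true atoms. We place the projections on a moment curve of degree four, where every two points span an edge of the convex hull, and give each edge its own support points.

Ambiguity from projections is classical in discrete tomography (Gardner et al., 1999), as is this property of the moment curve (Gale, 1963). The encoding uses random routing (Valiant and Brebner, 1981) and a random relabeling in the manner of Lokshtanov et al. (2018).

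**Remark 1 (Scope).** Theorem 1 is a worst-case statement over designs. It does not exclude faster algorithms for a particular feature distribution, such as the Gaussian. It shows that any such algorithm must use more than the conditions under which EM converges and knowledge of the span.

## 3 Estimation under nearly isotropic designs

**Theorem 2.** Fix $\Lambda$ and $\varepsilon\in(0,1/2]$, and let $C$ be large enough. Consider the instances of $\mathcal C(K,L)$, $L\le2K$, whose atoms are orthogonal with a common norm at most $\sqrt{\Lambda\log K}$, and for which
$$(1-\varepsilon)I\preceq H_\theta\preceq(1+\varepsilon)I\qquad\text{for all }\theta\in\Theta .$$
Consider either estimation, or approximation of the projector onto the span of the atoms to within $1/4$ in operator norm.

1. Neither task can be performed in polynomial time unless $\mathsf{NP}=\mathsf{RP}$.
2. Under Assumption 6, neither can be performed in time $2^{c'K/\log K}$, for some $c'=c'(\Lambda,\varepsilon)>0$.

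The hard designs are i.i.d. samples from a known symmetric measure $\mu$ satisfying $\mathbb E_\mu e^{u^\top X}\le e^{\|u\|^2}$ for all $u$.

**Remark 2 (Subspace estimation).** The measure $\mu$ has no density, so the moment estimator of BBNW does not apply to it. Theorem 2 shows that their smoothness assumption cannot simply be dropped, whichever efficient estimator of the span is used. The weights in the construction are $(1+o(1))/K$ and depend on the realized design. We do not know the exact complexity when the condition number is bounded.

## 4 On separation and global identifiability

Let $m_k$ be the mean of $x_j$ under $A(\theta_k)$. For a pair of parameters, let $M_q$ be the largest value of
$$\big(\mathbb E_{j\sim A(\theta_k)}|u^\top(x_j-m_k)|^q\big)^{1/q}$$
over unit vectors $u$ and over the atoms of both. Let $\Delta$ be the smaller of their two separations. The following result uses no complexity hypothesis.

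**Theorem 3.** Let $K\ge2$ and $q\ge3$.

(a) On any design, let $\omega$ and $\omega'$ both satisfy Assumptions 1 and 2. There is a constant $C_1$, depending only on upper bounds for $\kappa$ and $M_3$, such that if
$$\Delta\ge C_1\big(M_qK^{1/q}+\sqrt{\log K}\big),\tag{1}$$
then $\pi(\omega)=\pi(\omega')$ implies $\omega=\omega'$ up to relabeling.

(b) There is an absolute constant $C_0$ such that, whenever $q\le\log K$, some design carries two parameters with $\pi(\omega)=\pi(\omega')$ and $d(\omega,\omega')\ge\Delta/2$. They satisfy Assumptions 1 and 2, have $\kappa,M_3\le C_0$ and $M_q\le C_0\sqrt q$, and satisfy (1) with $1/C_0$ in place of $C_1$.

For fixed $q$, the threshold is thus of order $K^{1/q}$. For sub-Gaussian components, the choice $q=\log K$ gives $\sqrt{\log K}$.

**Remark 3 (The local conditions alone).** The construction in (b) works for any $K\ge2$ and any $\Delta$, with $\kappa\le2+\Delta^2$. Hence Assumptions 1–3 do not imply global identifiability for any value of $\Lambda$.

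## Appendix

Appendices A, B and C prove the results of Sections 2, 3 and 4. Appendix D contains two auxiliary lemmas. In Appendices A and B, $K$ is sufficiently large.

**Notation.** Given a design and atoms, put $F(x)=\sum_ke^{\theta_k^\top x}$ and $W=\sum_jF(x_j)$. We always use the weights $\alpha_k=W^{-1}\sum_je^{\theta_k^\top x_j}$, so that $\pi_j^*=F(x_j)/W$. Any other parameter $\omega'$ satisfies
$$W\pi(\omega')_j=F'(x_j),\qquad F'(x)=\sum_{k=1}^Kc_ke^{\theta_k'^\top x},\qquad c_k\ge0 .\tag{2}$$
If $\|\pi(\omega')-\pi^*\|_1\le\delta/W$, then $|F'-F|\le\delta$ on the design. We take $\delta=K^{-D}$ for a large absolute constant $D$. The symbol $\approx$ means equality up to $K^{O(1)}\sqrt\delta$, with an absolute exponent that does not depend on $D$. Finally, $H^\mu_\theta$ is the covariance of the tilt of a measure $\mu$ by $e^{\theta^\top x}$.

## A Results for Section 2

### A.1 A table problem and its design

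Let $K=Q^2=2^b$ be a power of four, and let $n=\lfloor L/10\rfloor$. A *table problem* asks for a matrix $S\in[K]^{K\times n}$ whose columns are permutations of $[K]$, subject to constraints of two kinds.

- A *link* $(a,a',v)$, with $a\ne a'$, requires $S_{av}+S_{a'v}=K+1$.
- A *forbidden pattern* $(a,V,(l_v)_{v\in V})$, with $1\le|V|\le3$, requires $S_{av}\ne l_v$ for some $v\in V$.

Fix a table problem with a unique solution $S$, and fix a column $v^*$. Add two columns, $S_{a0}=a$ and $S_{a*}=S_{av^*}$. Split $\mathbb R^L$ into coordinate blocks $E_0,E_*,E_1,\dots,E_n$. The *narrow* blocks $E_1,\dots,E_n$ have dimension five. The *wide* blocks $E_0,E_*$ have dimension at least $L/5$.

**Atoms.** Let $w=\lceil8\Lambda\log K\rceil+1$. Restrict the $K$ non-vertical lines of $\mathbb F_Q^2$ to $w$ fixed abscissae. In a wide block, let $\phi_v(l)$ be the indicator vector of the $l$-th restricted line, padded with zeros. This fits because $wQ\le L/5$. Each $\phi_v(l)$ has $w$ ones, and two of them share at most one.

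In a narrow block, let
$$\phi_v(l)=K^{-2}(1,t_l,t_l^2,t_l^3,t_l^4),\qquad t_l=\log l/\log K\in[0,1].$$
Distinct $t_l$ differ by at least $K^{-2}$. For a polynomial $f$ of degree at most four, let $[f]_v\in E_v$ be $K^2$ times its coefficient vector, so that $[f]_v^\top\phi_v(l)=f(t_l)$. The atoms are
$$\theta_a(S)=(\phi_v(S_{av}))_v,\qquad a\in[K].$$
They satisfy $4(w-1)\le\Delta^2\le4w+1$.

**Sampled points.** Let $\gamma_0,\gamma_*$ be the standard Gaussian measures on $E_0,E_*$. For $i<j$, put $r(t)=(t-t_i)(t-t_j)$. Let $\ell_i,\ell_j$ be the affine Lagrange polynomials of the nodes $t_i,t_j$, and let
$$\psi=(\ell_i,\ \ell_j,\ r,\ tr,\ t^2r).$$
Let $\gamma_{vij}$ be the law of $[-K^{13}r^2+\sqrt w\,\xi^\top\psi]_v$, where $\xi\sim\mathcal N(0,I_5)$. We take $p_0$ independent draws from
$$\mu\ \propto\ \gamma_0+\gamma_*+K^{-4}\sum_{v=1}^n\sum_{i<j}\gamma_{vij}.$$

**Probes.** Let $T=K^3$. Put $z_{vl}=T(\phi_v(l)-\mathbf 1)$ in a wide block, and $z_{vl}=[-TK^4(t-t_l)^2]_v$ in a narrow block. Then $z_{vl}^\top\phi_v(l')$ is zero for $l'=l$ and at most $-T$ otherwise. We complete the design with the following points, each assigned a target value. Here $\vee$ is the coordinatewise maximum.

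| Probe | Included for | Target |
|---|---|---|
| $z_{vl}$ | all $v,l$ | $1$ |
| $z_{vl}\pm\mathbf e$ | all $v,l$ and basis vectors $\mathbf e$ of $E_v$ | $\exp(\pm\mathbf e^\top\phi_v(l))$ |
| $z_{0a}+\sum_{v\in V}z_{vl_v}$ | each forbidden pattern | $0$ |
| $z_{*l}+z_{v^*l'}$ | all $l\ne l'$ | $0$ |
| $T(\phi_0(a)\vee\phi_0(a')-\mathbf 1)+[t\log K]_v$ | each link | $K+1$ |

At a link probe, rows $a$ and $a'$ contribute $S_{av}+S_{a'v}$ to $F$, and each other row contributes at most $Ke^{-T(w-2)}$. Together with the property of $z_{vl}$, this gives
$$|F(x)-\operatorname{target}(x)|\le K^2e^{-T}\quad\text{at every probe.}\tag{3}$$
The design and the targets are constructed without knowledge of $S$.

### A.2 Key lemmas and the proof of Theorem 1

**Lemma 1.** Under Assumption 6 there is $c_1>0$, independent of $\tau$ and $\lambda$, such that no algorithm solves every uniquely solvable table problem with probability $1/2$ in time $K^{c_1Kn}$, for all large $K$.

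**Lemma 2.** For some $p_0=K^{O(1)}$, the following holds with probability at least $1-2/K$. The instance satisfies Assumptions 1–3 with $\kappa=K^{31}$, and $p$, $W$ and all $\|x_j\|$ are at most $K^{O(1)}$. The exponents depend only on $\Lambda$.

**Lemma 3.** If $\|\pi(\omega')-\pi^*\|_1\le\delta/W$, then $d(\omega',\omega^*)\le K^{-5}$.

*Proof of Theorem 1.* By Lemmas 2 and 3, for $C$ large the instance lies in $\mathcal C(K,L)$, with $K^{-C}\le\delta/W$, with probability $1-o(1)$.

We can simulate observations without knowing $S$. A sampled point $x$ lies in one block $E_v$, so $F(x)=\sum_l\exp(x^\top\phi_v(l))$ is known. At the probes, use the targets in place of $F$, and normalize. By (3) and $W\ge1$, the resulting distribution is within $K^{O(1)}e^{-K^3}$ of $\pi^*$ in total variation. Over at most $K^{cKL}$ observations the total error is $o(1)$. Generating the observations and the requested digits of the design has polynomial overhead.

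Suppose estimation is possible. The vectors $\phi_v(l)$ of a wide block are at least $\sqrt{2(w-1)}>\Delta/2$ apart. Rounding the two wide blocks of each estimated atom therefore gives the pairs $(a,S_{av^*})$, that is, column $v^*$ of $S$. Do this $K$ times independently for each $v^*$ and take majorities. This recovers $S$ with probability $1-o(1)$.

Suppose search is possible. Run the algorithm on every advice string. Round each block of each listed atom to the nearest $\phi_v(l)$, and test whether the result solves the table problem. Distinct $\phi_v(l)$ are at least $K^{-4}$ apart, so by Lemma 3 the good list element yields $S$.

In both cases the total time is $K^{O(cKL)}$, with an absolute implied constant. For small $c$ this contradicts Lemma 1. ∎

### A.3 Proof of Lemma 1

We reduce from the problem in Lemma 6. Given a uniquely satisfiable formula with $\nu$ clauses, take the least power of four $K$ with $\nu\le Knb/200$. For large $\nu$ we then have $Knb\le4000\nu$.

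**A network.** Create a node for each clause and for each occurrence of a variable. Join each occurrence by a wire to its clause and to the next occurrence of the same variable. Each wire carries one bit. An occurrence node requires its wires to agree, and a clause node requires its clause to hold. There are at most $6\nu$ wires, at most three at each node, and exactly one valid setting of the wires.

**Routing.** Identify the rows with $[Q]^2$, and call two rows adjacent if they differ in exactly one coordinate. Place the nodes in independent uniform rows. Route a wire from $(i,j)$ to $(i',j')$ through $(i',j)$, so that it uses at most two adjacent pairs. If its ends lie in the same row, let it use a fixed adjacent pair containing that row.

A wire uses a given pair with probability at most $2Q^{-3}+2Q^{-4}\le3Q^{-3}$. The expected load of a pair is thus at most $0.09\,nb/Q$. The wires split into five matchings, and within a matching the routes are independent. Also $n/Q\ge K^{\Omega(1)}$. By Chernoff's inequality and a union bound, all loads are at most $nb/(5Q)$ with probability $1-o(1)$.

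**The table.** Pack the bits carried by each adjacent pair into $\lceil n/(5Q)\rceil$ words of $b$ bits. The words form a multigraph on the rows, of degree at most $2n/5+2Q\le n/2$. Color its edges properly and greedily with $n$ colors.

Store a word of color $v$ joining rows $a,a'$ as $S_{av}=l$ and $S_{a'v}=K+1-l$. Here $l-1$ is the bitwise sum of the word and an independent uniform mask. Impose the link $(a,a',v)$. Use forbidden patterns to require that:

- unused bits are zero;
- each unused cell has a prescribed value, chosen independently and uniformly;
- two copies of a wire in the same row agree;
- each node is satisfied by the copies of its wires in its row.

Each requirement involves at most three cells of one row, so it takes at most $K^3$ patterns. Exactly one matrix in $[K]^{K\times n}$ satisfies these links and patterns.

The columns of this matrix are independent, given the routing. A column with $s$ links is a permutation with probability
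$$\prod_{i=0}^{s-1}\frac{K-2i}K\prod_{i=2s}^{K-1}\frac{K-i}K\ \ge\ \frac{K!}{K^K}\ \ge\ e^{-K}.$$
So with probability at least $(1-o(1))e^{-Kn}$ the table problem has a unique solution, and that solution encodes the satisfying assignment.

Repeat the construction $\lceil10e^{Kn}\rceil$ times. Each time, run the supposed algorithm up to its time bound and check the output. This finds the assignment with probability above $1/2$, in time
$$2^{(c_1+o(1))Knb}\le2^{(4000c_1+o(1))\nu}.$$
For small $c_1$ this contradicts Lemma 6. ∎

### A.4 Proof of Lemma 2

Let $\theta=(1-u)\theta_a+u\theta_{a'}$ with $a\ne a'$. Put $\rho^2=u^2+(1-u)^2$ and $Z=e^{w\rho^2/2}$. The moment generating functions of $\gamma_0$ and $\gamma_*$ at $\theta$ lie in $[Z,e^{1/4}Z]$.

In a narrow block $v$, let $l=S_{av}$ and $l'=S_{a'v}$, which are distinct. The logarithm of the moment generating function of $\gamma_{vij}$ at $\theta$ is
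$$-K^{13}\big[(1-u)r(t_l)^2+u\,r(t_{l'})^2\big]+\frac w2\big\|(1-u)\psi(t_l)+u\psi(t_{l'})\big\|^2 .\tag{4}$$
The vectors $\psi(t_i),\psi(t_j)$ are orthonormal, so (4) equals $\log Z$ when $\{i,j\}=\{l,l'\}$.

In general, give $l$ and $l'$ the weights $1-u$ and $u$, and let $s$ be the total weight on labels outside $\{i,j\}$. At such a label $r^2\ge K^{-8}$ and $\|\psi\|\le2K^2$. Hence (4) is at most
$$-K^5s+\tfrac w2(\rho+2K^2s)^2\le\tfrac w2\rho^2-(K^5-4wK^4)s\le\log Z .$$
With their factors $K^{-4}$, the narrow components therefore contribute at most $Z/K$ in total. It follows that, in the tilt of $\mu$ by $\theta$:

- each wide component has weight at least $1/(1+e^{1/4}+1/K)\ge2/5$;
- in each narrow block, the component with $\{i,j\}=\{l,l'\}$ has weight at least $K^{-4}/3$.

Tilting does not change the covariance of a Gaussian. To bound that of $\gamma_{vij}$ from below, divide $t^e$ by $r$ for $0\le e\le4$. The remainder is $t_i^e\ell_i+t_j^e\ell_j$, and the coefficients of the quotient are at most $1,2,3$ in absolute value. Thus $t^e$ is a combination of $\psi_1,\dots,\psi_5$ whose coefficient vector has squared norm at most $16$. For $y\in E_v$, the Cauchy–Schwarz inequality gives
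$$K^4\|y\|^2=\sum_{e=0}^4(y^\top[t^e]_v)^2\le80\sum_{e=1}^5(y^\top[\psi_e]_v)^2=\frac{80}w\operatorname{Var}_{\gamma_{vij}}(y^\top X).$$
By the law of total variance, $H_\theta^\mu\succeq\min\{2/5,\,w/240\}I=\frac25I$.

In each tilted narrow component, $\xi$ has mean of norm at most $2\sqrt wK^2$. So every tilted component has $\mathbb E\|X\|^2=O(K^{30})$, and $H_\theta^\mu\preceq O(K^{30})I$. At an atom, the unnormalized moment generating function of $\mu$ lies in $[2,2+1/K]\,e^{w/2}$.

It remains to apply Lemma 7. The computation above, repeated at $2\theta$, bounds the moment generating function of every component by $e^{2w}=K^{O(1)}$. The correspondingly tilted means and covariances are $K^{O(1)}$. There are $K^{O(1)}$ probes, each with norm $K^{O(1)}$ and $\theta^\top x\le\log K$. Thus Lemma 7 applies with $R=K^{O(1)}$, and gives Assumptions 1 and 2 and the size bounds. Finally, $\Delta^2\ge4(w-1)\ge32\Lambda\log K=\Lambda\log(K\kappa)$. ∎

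### A.5 Proof of Lemma 3

By (2) and (3), $F'$ is within $2\delta$ of the target at every probe. Fix $v,l$ and put $s_k=c_k\exp(\theta_k'^\top z_{vl})$, so that $\sum_ks_k\ge1/2$. For a basis vector $\mathbf e$ of $E_v$, let $\varphi=\mathbf e^\top\phi_v(l)\in[0,1]$. Since $y^2\le2\cosh y-2$,
$$\sum_ks_k(\mathbf e^\top\theta_k'-\varphi)^2\le e^{-\varphi}F'(z_{vl}+\mathbf e)+e^{\varphi}F'(z_{vl}-\mathbf e)-2F'(z_{vl})\le12\delta .$$
Some $k$ has $s_k\ge1/(2K)$, and block $v$ of that atom is $\approx\phi_v(l)$.

The $K$ vectors $\phi_v(l)$ are at least $K^{-4}$ apart, and there are only $K$ atoms. So in each block this correspondence is a bijection. After relabeling by block $0$, we have $\theta_a'\approx\theta_a(S')$ for a matrix $S'$ whose columns are all permutations and whose column $0$ is the identity.

The relations $F'(z_{0a})\approx1$ show first that $c_a\le2$ for all $a$, and then that $c_a\approx1$. Probes have norm $K^{O(1)}$, so at every probe
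$$\sum_ae^{\theta_a(S')^\top x}\approx F'(x)\approx\operatorname{target}(x).$$
If $S'$ violated a link or a pattern, or if its columns $*$ and $v^*$ differed, the left side would miss the corresponding target by at least $1/2$. Hence $S'=S$, and the lemma follows for $D$ large. ∎

### A.6 Proofs of Proposition 1 and Corollary 1

Differentiating the softmax gives
$$\|\pi(\omega)-\pi(\omega')\|_1\le\|\alpha-\alpha'\|_1+2K^C\max_k\|\theta_k-\theta_k'\|.\tag{5}$$
So a grid of $K^{O(KL)}$ parameters contains one whose mixture is within $K^{-C}/4$ of $\pi^*$ in $\ell_1$. The empirical distribution of $N$ observations has expected $\ell_1$ error at most $\sqrt{p/N}$. For some $N=K^{O(1)}$, its error is at most $K^{-C}/4$ with probability $2/3$. The grid mixture closest to it is then within $3K^{-C}/4$ of $\pi^*$. This solves search, and Assumption 5 gives estimation.

For the corollary, the supplied quantities take $O((C+C')(L^2+K)\log K)$ bits. This is below the advice bound when $\tau$ is small. By (5), the procedure solves search in time $RK^{O(1)}$, and Theorem 1 applies. ∎

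## B Results for Section 3

### B.1 A measure with many equivalent parameters

Let $K=mn$ with $m\ge2$, and split $[K]$ into $n$ groups of size $m$. Let $P$ be the orthogonal projection of $\mathbb R^K$ that subtracts group means. The feature space is
$$\{(y,z):y\in\mathbb R^K,\ z\in P\mathbb R^K\},$$
of dimension $L=2K-n$. For a permutation matrix $\sigma$ preserving each group, put $x_\sigma(g)=(g,P\sigma g)$. Let $\mu_0$ be the law of $x_\sigma(g)$, where $g\sim\mathcal N(0,I_K)$ and $\sigma$ is independent and uniform.

For $\beta>0$, define
$$\theta_k^0=(\beta\mathbf e_k,0),\qquad\theta_k^1=(\beta(I-P)\mathbf e_k,\ \beta P\mathbf e_k).$$
Their inner products with $x_\sigma(g)$ are $\beta g_k$ and $\beta(\sigma g)_k$. For $s\in\{0,1\}^n$, let $\theta_k(s)=\theta_k^{s_v}$, where $v$ is the group of $k$. These $K$ atoms are orthogonal with norm $\beta$, so $\Delta=\sqrt2\beta$. For every $s$,
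$$F(x_\sigma(g))=\sum_ke^{\beta g_k}.\tag{6}$$
Moreover, $\|\theta_k^0-\theta_l^1\|^2\ge\Delta^2(1-1/m)$ for all $k,l$.

**Lemma 4.** For every $s$ and every $\theta$ in the convex hull of the $\theta_k(s)$,
$$I\preceq H_\theta^{\mu_0}\preceq\Big(1+\frac{\beta^2}{m-1}\Big)I .$$

*Proof.* Exchanging $Py$ and $z$ within one group is an orthogonal map that swaps $\theta_k^0$ and $\theta_k^1$ in that group. There it sends $x_\sigma(g)$ to $x_{\sigma^{-1}}(\sigma g)$, so it preserves $\mu_0$. We may therefore take $s=0$ and $\theta=(\vartheta,0)$ with $\|\vartheta\|\le\beta$.

Under the tilt, $g\sim\mathcal N(\vartheta,I)$, and $\sigma$ remains independent and uniform. Since $\mathbb EP\sigma=0$, the parts $y$ and $z$ are uncorrelated, as are different groups of $z$. We have $\operatorname{Cov}(y)=I$. In group $v$, the covariance of $z$ is $(1+\|(P\vartheta)_v\|^2/(m-1))P$. ∎

### B.2 Proof of Theorem 2

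Take a uniquely satisfiable formula with $\nu$ clauses, each on distinct variables. For each clause, introduce three new Boolean variables $a,a',a''$ and the equations
$$\#\{\text{true literals of the clause}\}+a+a'=3,\qquad(1-a)+a'+a''=1 .$$
These have exactly one solution if the clause holds, and none otherwise. We obtain a system on $n\in[3\nu,6\nu]$ variables with a unique solution $s$. Each equation prescribes the number of true literals among at most five.

Set $\beta^2=\Lambda\log n$, $m=1+\lceil2\beta^2/\varepsilon\rceil$ and $h=(\log2)/\beta$. The atoms are the $\theta_k(s)$. We use two kinds of probes.

- The first kind are the points $x_\sigma(h\mathbf n)$, where $\mathbf n\in\mathbb Z^K$, $\|\mathbf n\|_1\le4$, and $\sigma$ is the identity or a transposition within a group.
- The second kind are a pair $\pm x$ for each equation. For each literal "$s_v=0$" in the equation, $x$ has $h(\mathbf e_k-\mathbf e_{k'})$ in its $y$ part, for two indices $k\ne k'$ of group $v$. For each literal "$s_v=1$", it has this vector in its $z$ part. Its other entries vanish.

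At a probe of the second kind,
$$F(\pm x)=K+\tfrac12\#\{\text{true literals}\}.\tag{7}$$

Let $\mu_1$ be uniform on the probes, and let $\mu=(1-1/K)\mu_0+\mu_1/K$. The probes form a symmetric set and have norm at most one. The measure $\mu_0$ is a mixture of centered Gaussians with covariance at most $2I$. Hence $\mathbb E_\mu e^{u^\top X}\le e^{\|u\|^2}$.

For $\theta\in\Theta$, we have $e^{\theta^\top x}\le16$ at the probes and $\mathbb E_{\mu_0}e^{\theta^\top X}=e^{\|\theta\|^2/2}\ge1$. So $\mu_1$ has tilted weight $O(1/K)$. The tilt of $\mu_0$ has mean $\theta$, and therefore $\|H_\theta^\mu-H_\theta^{\mu_0}\|=O(\beta^2/K)$.

Let the design consist of $K^{O(1)}$ draws from $\mu$. By Lemmas 4 and 7, with probability $1-o(1)$ it contains every probe and satisfies Assumptions 1 and 4, the stated bounds on $H_\theta$, and $W\le K^{O(1)}$. Assumption 3 holds with $\kappa=2$, because $2K\le n^2$. Assumption 5 follows from Lemma 5 below.

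By (6) and (7), $\pi^*$ can be computed without knowing $s$. An estimate within $\Delta/4$ reveals $s$, since all $2K$ vectors $\theta_k^0,\theta_k^1$ are more than $\Delta/2$ apart. An estimate of the projector $\Pi$ within $1/4$ also reveals $s$, since $u^\top\Pi u=1-s_v$ for a unit vector $u=(Py,0)$ supported in group $v$.

As $K=O(\nu\log\nu)$, part 2 follows from Lemma 6. Part 1 follows from the theorem of Valiant and Vazirani (1986) that a randomized polynomial-time algorithm finding unique satisfying assignments implies $\mathsf{NP}=\mathsf{RP}$. ∎

**Lemma 5.** If the design contains every probe and $\|\pi(\omega')-\pi^*\|_1\le\delta/W$, then $d(\omega',\omega^*)\le1/K$.

*Proof.* Write $\theta_k'=(a_k,b_k)$. Let $\sigma$ be the identity or a transposition within a group. Put $\vartheta_k^\sigma=a_k+\sigma b_k$ and $\zeta_k=(e^{h\vartheta^\sigma_{ki}}-1)_{i\le K}$. For the true atoms, the corresponding vectors $\zeta_k$ are the standard basis vectors in some order.

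For a polynomial $f$ of degree at most four, $\sum_kc_kf(\zeta_k)$ is a linear combination of the values $F'(x_\sigma(h\mathbf n))$. Comparing with $F$ gives, for each $i$,
$$\sum_kc_k\zeta_{ki}^2=1+O(\delta),\qquad\sum_kc_k\zeta_{ki}^2\,\|\zeta_k-\mathbf e_i\|^2=O(K\delta).$$
Some $k$ has $c_k\zeta_{ki}^2\ge1/(2K)$, and then $\zeta_k\approx\mathbf e_i$. Hence $\vartheta_k^\sigma\approx\beta\mathbf e_{\varrho_\sigma(k)}$ for a permutation $\varrho_\sigma$. The first relation then gives $c_k\le2$ for all $k$, and so $c_k\approx1$. Relabel so that $\varrho_{\rm id}$ is the identity.

For the transposition $\sigma=(i\,j)$,
$$\vartheta_k^\sigma-\vartheta_k^{\rm id}=(b_{ki}-b_{kj})(\mathbf e_j-\mathbf e_i).$$
If $k\notin\{i,j\}$, this forces $\varrho_\sigma(k)=k$ and $b_{ki}\approx b_{kj}$. So $\varrho_\sigma$ either fixes or swaps $i$ and $j$. Accordingly, $b_{ii}-b_{ij}$ and $b_{jj}-b_{ji}$ are both $\approx0$ or both $\approx\beta$. Up to $\approx$, the value $b_{ii}-b_{ij}$ is the same for all $j\ne i$ in the group of $i$. Thus one alternative holds throughout each group $v$; call it $s_v'\in\{0,1\}$.

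Since $b_k$ has zero group sums, $b_k\approx s_v'\beta P\mathbf e_k$ for $k$ in group $v$. Also $a_k\approx\beta\mathbf e_k-b_k$. So $\theta_k'\approx\theta_k(s')$. By (7), $s'$ solves the system, and $s'=s$. ∎

## C Proof of Theorem 3

### C.1 Proof of part (a)

Let $U_a=\alpha_aA(\theta_a)$ and $U_a'=\alpha_a'A(\theta_a')$, so that $\sum_aU_a=\sum_aU_a'$. Implied constants depend only on $\kappa$ and $M_3$. By (1),
$$\epsilon:=K(16M_q/\Delta)^q+Ke^{-\Delta^2/64}$$
is as small as we wish once $C_1$ is large.

**Matching the components.** By Assumption 2, the means of either mixture are at least $\Delta/4$ apart. If $\|m_a-m_b'\|\ge\Delta/8$, then Markov's inequality on the two sides of the bisecting hyperplane gives $\|\min(U_a,U_b')\|_1\le4\epsilon/K^2$.

Now $U_a\le\sum_b\min(U_a,U_b')$ and $\alpha_a\ge1/(2K)$. So each $m_a$ is at distance less than $\Delta/8$ from some $m_b'$, and this defines a bijection. Relabel so that it is the identity. The inequality $(U_a-U_a')_+\le\sum_{b\ne a}\min(U_a,U_b')$ and its mirror image give
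$$\|U_a-U_a'\|_1\le8\epsilon/K .\tag{8}$$

**Overlaps.** We use the midpoint identity from BBNW's analysis of EM. By Assumption 2,
$$\sqrt{A(\theta_a)A(\theta_b)}=\rho_{ab}\,A\Big(\frac{\theta_a+\theta_b}2\Big),\qquad\rho_{ab}\le e^{-\|\theta_a-\theta_b\|^2/32},\tag{9}$$
and likewise for $\omega'$.

The function $f_a=\log(U_a'/U_a)$ is affine in $x$, with slope $\theta_a'-\theta_a$. Let $G_a$ be the set of indices where $|f_a|\le1$, $U_a=\max_bU_b$ and $U_a'=\max_bU_b'$. By (8), the first condition fails with $A(\theta_a)$-probability $O(\epsilon)$. By (9), so does the second. The third fails with $A(\theta_a')$-probability $O(\epsilon)$, and (8) transfers this bound to $A(\theta_a)$. Thus $A(\theta_a)(G_a^c)=O(\epsilon)$.

**Contraction.** Let $\eta=\max_b\{|f_b(m_b)|+\|\theta_b'-\theta_b\|\}$, attained at $b=a$. Under $A(\theta_a)$ we have $\mathbb Ef_a^2\ge\eta^2/5$ and $\mathbb E|f_a|^3\lesssim\eta^3$. By Hölder's inequality, for small $\epsilon$,
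$$\mathbb E\big[|f_a|1_{G_a}\big]\ge\frac{(\mathbb Ef_a^2)^2}{\mathbb E|f_a|^3}-O(\eta\epsilon^{2/3})\gtrsim\eta .\tag{10}$$
On $G_a$,
$$\tfrac12U_a|f_a|\le|U_a'-U_a|\le\sum_{b\ne a}|U_b'-U_b|\le\sum_{b\ne a}\Big(\sqrt{U_aU_b}+\sqrt{U_a'U_b'}\Big)|f_b| ,$$
where the last step uses $|U_b'-U_b|\le(U_b+U_b')|f_b|$.

The midpoint distribution in (9) has covariance at most $\kappa I$ and mean within $\kappa\|\theta_a-\theta_b\|$ of $m_b$. Under it, $\mathbb E|f_b|\lesssim\eta(1+\|\theta_a-\theta_b\|)$. The analogous bound holds for $\omega'$, because $\|m_b-m_b'\|\le\Delta/8$. Summing over $G_a$ gives
$$\mathbb E\big[|f_a|1_{G_a}\big]\lesssim K\eta\sup_{t\ge\Delta}(1+t)e^{-t^2/32}\lesssim\epsilon\eta .$$
Together with (10), this forces $\eta=0$. Hence the atoms and the weights agree. ∎

### C.2 Proof of part (b)

Use the construction of Appendix B.1 with one group, $m=K$, and $\beta=\sqrt q\,K^{1/q}$. By (6), the parameters for $s=0$ and $s=1$ give the same mixture on any sample from $\mu_0$. Their distance is $\Delta\sqrt{1-1/K}\ge\Delta/2$.

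Under the tilt by $\theta_k^0$, the centered feature is $x_\sigma(g)+(0,\beta P\sigma\mathbf e_k)$ with $g$ standard Gaussian. For $r\ge2$, its projection on any unit vector has $L^r$ norm at most $\sqrt{2r}+\beta K^{-1/r}$. The same holds for $\theta_k^1$ by symmetry.

Treating $q\le6$ and $6<q\le\log K$ separately shows that $\beta=O(K^{1/3})$. So under $\mu_0$ we have $M_3=O(1)$ and $M_q=O(\sqrt q)$, and Lemma 4 gives $\kappa=O(1)$. Also $\beta^2=qe^{2\log K/q}\ge2\log K$. Thus $\Delta=\sqrt2\beta\gtrsim M_qK^{1/q}+\sqrt{\log K}$.

The law of large numbers holds uniformly over the compact sets of directions and tilts involved. These bounds therefore hold, up to arbitrarily small errors, for a large enough sample from $\mu_0$, and the weights tend to $1/K$. Taking $\beta$ arbitrary in Lemma 4 proves Remark 3. ∎

## D Auxiliary lemmas

**Lemma 6.** Under Assumption 6 there is $c_0>0$ such that no algorithm finds, with probability $1/2$ and in time $O(2^{c_0\nu})$, the satisfying assignment of every uniquely satisfiable 3-CNF formula with $\nu$ clauses.

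*Proof.* Suppose such an algorithm exists for every $c_0$, and fix $\epsilon>0$. The sparsification lemma (Impagliazzo et al., 2001) writes a 3-CNF formula on $n$ variables, in time $2^{\epsilon n}n^{O(1)}$, as a disjunction of at most $2^{\epsilon n}$ 3-CNF formulas on the same variables, each with $O_\epsilon(n)$ clauses. If the original has at most one solution, so does each of these. Formulas with at most one solution can therefore be decided in randomized time $O(2^{3\epsilon n})$ for every $\epsilon$. Calabro et al. (2008) prove that this implies the same for all of 3-SAT, contradicting Assumption 6. ∎

**Lemma 7.** Let $R\ge K\ge2$, and let the atoms have norm at most $R$. Let $\mu$ be a probability measure with $\mathbb E_\mu\|X\|\le R$, and let $\mathcal P$ be a finite, possibly empty, set of points. Suppose that for all $\theta\in\Theta$,
$$\mathbb E_\mu e^{\theta^\top X}\ge\frac1R,\qquad\mathbb E_\mu(1+\|X\|)^6e^{2\theta^\top X}\le R^2,\qquad\sum_{x\in\mathcal P}(1+\|x\|)^2e^{\theta^\top x}\le R .$$
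Let the design consist of $\mathcal P$ and $p_0\ge R^{C_2}$ independent draws from $\mu$, where $C_2$ is a large absolute constant. With probability at least $1-2/K$, all draws have norm at most $Kp_0R$, and for all $\theta\in\Theta$,
$$\Big|\frac{\sum_je^{\theta^\top x_j}}{p_0\,\mathbb E_\mu e^{\theta^\top X}}-1\Big|\le\frac1K,\qquad\|H_\theta-H_\theta^\mu\|_{\rm op}\le\frac1K .$$

*Proof.* The norm bound follows from Markov's inequality. Let $g(x)$ be $1$, $x$ or $xx^\top$, with the Euclidean or Frobenius norm. Along a segment $\theta(u)$, let $Y(u)$ be the average of $g(X)e^{\theta(u)^\top X}$ over the draws, minus its expectation. Then
$$\mathbb E\sup_u\|Y(u)\|\le\mathbb E\|Y(0)\|+\int_0^1\mathbb E\|Y'(u)\|\,du\le\frac{(1+2R)R}{\sqrt{p_0}} .$$
Sum over the three choices of $g$ and the at most $K^2$ segments, and apply Markov's inequality. With probability $1-1/K$, all these deviations are at most $R^{O(1)}p_0^{-1/2}$. The points of $\mathcal P$ add at most $R/p_0$ to each. The three expectations have norm at most $R$, and the first is at least $1/R$. The covariance is the second moment divided by the zeroth, minus the outer square of the first divided by the zeroth, so both claims follow for $C_2$ large. ∎
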